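\documentclass[12pt]{article}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage[hidelinks]{hyperref}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cD}{\mathcal{D}}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newtheorem{lem}{Lemma}
\newtheorem{assum}{Assumption}

\begin{document}

\title{Entropy integrals for predictor-based control of linear plants under long unknown time-varying delays}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We ask which unknown time-varying network delays can be compensated when the transport delay $r$ is long. The plant is linear and controllable, with largest real part of an eigenvalue $\lambda_{\max}>0$. Its state is measured, and control packets arrive in order with non-pathological spacing. Suppose that $\varphi(s)$ bits per round trip describe the delays to an accuracy of order $e^{-sr}$. We prove that the best decay rate that deterministic controllers can guarantee over all such delay classes tends to $\int_0^\infty(1-\varphi(s))_+\,ds-\lambda_{\max}$ as $r\to\infty$. The controller that attains this limit has no model of the network, does not observe the delays, and is robust to disturbances and measurement noise. For randomized controllers with continuous measurements, and delays independent of the randomization, the almost sure decay rate obeys the same law with the integral $\int_0^\infty2^{-\varphi(s)}\,ds$. This integral is sharp to within a factor of $1.062$, and exact for integer-valued $\varphi$. Both laws follow from bounds valid for every $r$, in which an entropy integral replaces the amplitude of the delay uncertainty.
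\end{abstract}

\section{Introduction}
A predictor removes a known constant delay from a linear feedback loop \cite{Kwon,Artstein} and tolerates sufficiently small delay perturbations \cite{KK}. Selivanov and Fridman \cite{SF} developed predictor-based sampled-data control for networks with unknown time-varying delays. Their stability conditions are independent of the transport delay $r$ when the controller-to-actuators delay is known exactly. Otherwise, a residual multiplied by $e^{Ar}$ remains in the loop. It is natural to ask how much of this limitation belongs to the design, and which property of the delays limits \emph{every} controller.

Robust designs, including recent ones such as \cite{Talitckii}, describe a delay by bounds on its size or rate. Limits on the tolerable size are known for linear time-invariant controllers \cite{MM,Qi}. Size alone does not answer the question, since a periodic controller can tolerate an arbitrarily long interval of unknown constant delays \cite{MD}. Large unknown time-varying delays are handled in \cite{Zhou} for plants whose eigenvalues are all zero; see also \cite{ZFW}.

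Here we describe the delays by a bound $H(\varepsilon)$ on their \emph{$\varepsilon$-entropy rate}, the number of bits per second needed to record them to accuracy $\varepsilon$. We treat controllable linear plants with state measurements and ordered, non-pathologically spaced arrivals (Assumption~\ref{as}). Let $\mu_M$ be the amplitude of the delay uncertainty and let $T=r+O(1)$ be the round-trip time. We show that the quantity to be compared with $\|e^{AT}\|^{-1}$ is
\begin{equation}\label{intro}
\mu_M\exp\Bigl(-\int_0^{\mu_M}\bigl(1-TH(\varepsilon)\bigr)_+\frac{d\varepsilon}{\varepsilon}\Bigr).
\end{equation}
Theorem~\ref{th:det} gives a deterministic controller that works whenever \eqref{intro} is small enough. It uses one state sample per round trip, which is too little to identify the delays. Theorem~\ref{th:rand} shows that a randomized controller with continuous measurements can replace $(1-TH)_+$ by $2^{-TH}$, provided that the delays do not depend on its random choices. Theorem~\ref{th:conv} constructs, for every $H$, a delay class on which no causal controller does essentially better. For exponentially unstable plants and $r\to\infty$, these bounds give the exact worst-case decay rate in the deterministic case. In the randomized case they determine the entropy integral to within $6.2\%$ (Corollary~\ref{cor}).

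Several ingredients are borrowed. The cost of one bit for each wrong guess, which is behind the term $1-TH$ at a single accuracy level, is the accounting of the halving algorithm \cite{Littlestone}. Our model bank combines a mixture of the kind used in universal prediction \cite{MF} with the fixed-share idea of \cite{HW}. Entropy and guessing probability at a single level are related in \cite{FM}. An entropy integral bounds the loss in online regression with observed labels in \cite{DMM}. The randomized integral, and the Cantor sets in its converse, have a static counterpart in the theory of logarithmic capacity \cite{Carleson}. In control, metric entropy has been used to limit identification and adaptation \cite{Raginsky}, and mistake bounds for the selection of consistent models appear in \cite{Ho}. Worst-case and logarithmic control capacities of a scalar plant with an independent random input gain are computed in \cite{RS}; our converse treats a delay as such a gain. What we add is the law by which different accuracy levels combine in a feedback loop, a Borsuk--Ulam argument that attains it without observing the delays, and the converse.

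\section{Networked control employing a bank of predictors}
Throughout, $|\cdot|$ is the maximum norm, $\|\cdot\|$ is the induced norm, and $b_+=\max\{b,0\}$. The plant is
\begin{equation}\label{plant}
\dot x(t)=Ax(t)+Bu(t)+w(t),\qquad y(t)=x(t)+v(t),\qquad t\ge0,
\end{equation}
where $x\in\R^n$, $u\in\R^{n_u}$, and $w$, $v$ are measurable and locally bounded. Fix a sampling period $h>0$. The packet $u_k$, $k\in\Z_+$, is computed from measurements taken no later than $kh$ and reaches the actuators at
\[
t_k=kh+r+\mu_k .
\]
Thus $r+\mu_k$ is the total delay from the sensors to the actuators, with $r>0$ known and $\mu_k$ unknown. The input is $u(t)=u_k$ on $[t_k,t_{k+1})$, and $u(t)=u_{-1}=0$ for $t<t_0$. Given $\mu_M>0$ and $0<h_1<h<h_2$, a sequence $\mu=(\mu_k)$ is \emph{admissible} if
\begin{equation}\label{adm}
0\le\mu_k\le\mu_M,\qquad h_1\le t_{k+1}-t_k\le h_2,\qquad k\in\Z_+.
\end{equation}

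\begin{assum}\label{as}
The pair $(A,B)$ is controllable and $n\omega h_2<\pi$, where $\omega$ is the largest imaginary part of an eigenvalue of $A$.
\end{assum}
This assumption is in force throughout the paper. It restricts neither $r$ nor $\mu_M$, and its second part is automatic for a real spectrum.

A \emph{deterministic controller} is any sequence of maps $y|_{[0,kh]}\mapsto u_k$. In a \emph{randomized controller} these maps also depend on a random seed and are jointly measurable. The data $\mu$, $x(0)$, $w$, $v$ do not depend on the seed.

A \emph{delay class} $X$ is a nonempty set of admissible sequences, possibly a single one. Let $N_X(k,\varepsilon)$ be the least number of sets of diameter at most $\varepsilon$ that cover all windows $(\mu_l,\dots,\mu_{l+k-1})$ with $\mu\in X$, $l\in\Z_+$. This number is submultiplicative in $k$, so the limit
\[
H_X(\varepsilon)\triangleq\lim_{k\to\infty}\frac{\log_2N_X(k,\varepsilon)}{kh}
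\]
exists (cf.~\cite{KT}). A \emph{profile} is a nonincreasing function $H\colon(0,\mu_M]\to[0,\infty]$. For a given profile define the \emph{effective uncertainty}
\begin{equation}\label{eff}
\mu_*(f,T)\triangleq\mu_M\exp\Bigl(-\int_0^{\mu_M}f\bigl(TH(\varepsilon)\bigr)\frac{d\varepsilon}{\varepsilon}\Bigr)\in[0,\mu_M].
\end{equation}
Here $f$ is one of the functions $f_D(b)=(1-b)_+$, $f_R(b)=2^{-b}$, or $\bar f_R$, the piecewise linear interpolant of $f_R$ at the integers. All three vanish at $b=\infty$. Maximizing $(1-b/2)2^b$ over $[0,1]$ gives
\begin{equation}\label{gap}
f_R\le\bar f_R\le\frac{2}{e\ln2}\,f_R\le1.062\,f_R.
\end{equation}

\medskip\noindent\textbf{Frames.} Divide time into frames $[jT,(j+1)T]$, where
\[
T\triangleq Lh,\qquad L\triangleq n+\lceil(r+\mu_M)/h\rceil .
\]
Only the first $n$ packets of a frame will be nonzero. Since $t_{jL+n}\le(j+1)T$, the input returns to zero by the end of the frame. The delays that matter in frame $j$ form the vector $\theta^j=(\mu_{jL},\dots,\mu_{jL+n})$, which lies in the compact set
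\[
\Theta\triangleq\{\theta\in[0,\mu_M]^{n+1}: h_1\le h+\theta_{k+1}-\theta_k\le h_2,\ 0\le k<n\}.
\]

\begin{lem}\label{lem:G}
There are matrices $E_0,\dots,E_{n-1}\in\R^{n_u\times n}$ such that
\[
G(\theta)\triangleq\sum_{k=0}^{n-1}\int_{kh+\theta_k}^{(k+1)h+\theta_{k+1}}e^{-As}BE_k\,ds
\]
is invertible for every $\theta\in\Theta$.
\end{lem}
{\em Proof.} See Appendix~\ref{app:G}.

Let $K=\max_{\Theta}\|G(\theta)^{-1}\|$, and let $\Lambda>0$ be a Lipschitz constant of $G$ on $[0,\mu_M]^{n+1}$. \emph{Neither constant depends on $r$.} In frame $j$ the controller forms the prediction $z_j\triangleq e^{Ar}y(jT)$, selects $a_j\in\R^n$, and sends $u_{jL+k}=E_ka_j$ for $0\le k<n$. Integration of \eqref{plant} gives
\begin{equation}\label{rec}
z_{j+1}=e^{AT}(z_j+o_j),\qquad o_j=G(\theta^j)a_j+e_j,
\end{equation}
where
\[
e_j=e^{Ar}\Bigl[\int_0^Te^{-As}w(jT+s)\,ds+e^{-AT}v(jT+T)-v(jT)\Bigr].
\]
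The \emph{outcome} $o_j=e^{-AT}z_{j+1}-z_j$ is known when $a_{j+1}$ is selected.

\medskip\noindent\textbf{Accuracy levels.} Both designs rely on the condition
\begin{equation}\label{cond}
36K\Lambda\,\|e^{AT}\|\,\mu_*(f,T)<e^{-\alpha T},
\end{equation}
where $\alpha\in\R$ is the desired decay rate and $f$ is $f_D$ or $f_R$. Put $\varepsilon_i=2^{-i}\mu_M$ and $b_i=TH(\varepsilon_i)$. Since $f(TH(\varepsilon))\le f(b_i)\le1$ on $[\varepsilon_{i+1},\varepsilon_i]$, we have $\mu_M2^{-\sum_{i\ge1}f(b_i)}\le2\mu_*(f,T)$. Moreover, $f(b_i)$ is nonincreasing in $i$. Under \eqref{cond} we can therefore fix $I\in\Z_+$ and $\eta>0$ such that $f(b_i)>0$ for $1\le i\le I$ and
\begin{equation}\label{choice}
18K\Lambda\mu_M\|e^{AT}\|\,2^{I\eta-\sigma}<e^{-\alpha T},\qquad\sigma\triangleq\sum_{i=1}^If(b_i).
\end{equation}

\medskip\noindent\textbf{The bank.} For each level $i=1,\dots,I$, the controller keeps a probability distribution on sequences over the finite alphabet $\cA_i=\{0,\varepsilon_i,\dots,\mu_M\}^{n+1}$. Such a sequence is a hypothesis about the delays in the present and future frames. For a distribution $\pi$, we write $\pi[g]$ for the probability that the sequence starts with the letter or word $g$.

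A \emph{dictionary} is a nonempty set $\cD\subset\cA_i^d$ with $d\ge1$. It generates a random sequence by concatenation of independent uniformly chosen words. There are countably many dictionaries. Let $\Pi_i$ be a mixture of their laws with positive weights, and set $\pi_{i,0}=\Pi_i$. After frame $j$ the controller assigns scores $\chi_{i,j}(g)\in[0,1]$ to the letters $g\in\cA_i$, by a rule given later, and computes
\begin{equation}\label{bank}
\begin{gathered}
m_{i,j}=\sum_{g}\chi_{i,j}(g)\pi_{i,j}[g],\qquad
\pi^+[g_1\dots g_k]=\frac1{m_{i,j}}\sum_g\chi_{i,j}(g)\pi_{i,j}[g\,g_1\dots g_k],\\
\pi_{i,j+1}=2^{-\eta/2}\pi^++(1-2^{-\eta/2})\Pi_i .
\end{gathered}
\end{equation}
If $m_{i,j}=0$, it takes $\pi^+=\Pi_i$. In particular, the letter probabilities $\pi_{i,j}[g]$ are bounded away from zero. Frame $j$ is called \emph{faithful} if $\chi_{i,j}(g)=1$ for all $i$ and all $g\in\cA_i$ with $|g-\theta^j|\le\varepsilon_i$.

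\begin{lem}\label{lem:bank}
Let $H_X\le H$. There is $c_X>0$ such that, for every $\mu\in X$ and any $k$ consecutive faithful frames $j_0,\dots,j_0+k-1$,
\[
\prod_{j=j_0}^{j_0+k-1}m_{i,j}\ge c_X2^{-k(b_i+\eta)},\qquad i=1,\dots,I.
\]
\end{lem}
{\em Proof.} See Appendix~\ref{app:bank}.

\section{Deterministic control with sampled measurements}
In this section only the samples $y(jT)$ are used. An outcome contains $n$ numbers and depends on $n+1$ delays, so very different hypotheses may explain it equally well. A poor outcome then need not be informative. We look for an input for which \emph{every} poor outcome is informative.

For $a\ne0$ and $o\in\R^n$ define
\begin{equation}\label{score}
\chi_i(g;a,o)\triangleq\min\Bigl\{1,\Bigl(3-\frac{|G(g)a-o|}{\Lambda\varepsilon_i|a|}\Bigr)_+\Bigr\},\qquad
m_i(a,o)\triangleq\sum_{g\in\cA_i}\chi_i(g;a,o)\pi_{i,j}[g].
\end{equation}
Let $\kappa=\min\{\Lambda\varepsilon_I,1/(4K)\}$ and $K_1=\kappa+\max_\Theta\|G(\theta)\|$. The outcomes that are possible under small noise form the set
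\[
O(a)\triangleq\{G(\theta)a+e:\ \theta\in\Theta,\ |e|\le\kappa|a|\}.
\]
For such an outcome $o=G(\theta)a+e$,
\begin{equation}\label{faith}
|g-\theta|\le\varepsilon_i\ \Longrightarrow\ |G(g)a-o|\le2\Lambda\varepsilon_i|a|\ \Longrightarrow\ \chi_i(g;a,o)=1,
\end{equation}
so that $m_i(a,o)>0$.

\begin{lem}\label{lem:BU}
For every $z\ne0$ and every state of the bank there is $a\in\R^n$ such that $|z|/K_1\le|a|\le2K|z|$ and
\[
|z+o|\le18K\Lambda\mu_M|z|\prod_{i=1}^I\frac1{2m_i(a,o)}\qquad\text{for all }o\in O(a).
\]
\end{lem}
{\em Proof.} See Appendix~\ref{app:BU}.

The controller takes $a_j$ from Lemma~\ref{lem:BU} with $z=z_j$ and uses the scores $\chi_{i,j}(g)=\chi_i(g;a_j,o_j)$. If $z_j=0$, it takes $a_j=0$ and $\chi_{i,j}\equiv1$. Denote
\[
\mathcal B_\alpha(t)\triangleq e^{-\alpha t}|x(0)|+\sup_{0\le s\le t}e^{-\alpha(t-s)}\bigl(|w(s)|+|v(s)|\bigr).
\]

\begin{thm}[Deterministic control]\label{th:det}
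Let Assumption~\ref{as} hold, and let a profile $H$ and a rate $\alpha$ satisfy \eqref{cond} with $f=f_D$. Then the controller above has the following property. For every class $X$ with $H_X\le H$ there is $M>0$ such that
\[
|x(t)|+|u(t)|\le M\mathcal B_\alpha(t),\qquad t\ge0,
\]
for all $\mu\in X$ and all $x(0)$, $w$, $v$.
\end{thm}
{\em Proof.} See Appendix~\ref{app:det}.

\begin{rem}
The controller does not depend on $X$; only $M$ does. Three special cases illustrate \eqref{eff}.
\begin{enumerate}
\item With no information beyond \eqref{adm}, take $H\equiv\infty$. Then $\mu_*=\mu_M$, and \eqref{cond} is a small-amplitude condition of the usual type.
\item If $|\mu_{k+1}-\mu_k|\le\varrho h$, the covering of Lipschitz functions in \cite{KT} gives $H_X(\varepsilon)\le2\varrho/\varepsilon$. For this profile $\mu_*(f_D,T)\le2e\varrho T$, whatever $\mu_M$ is.
\item Let $\mu_k$ be a continuous function, defined on the closed unit cube, of the fractional parts of finitely many numbers $\vartheta_l+k\nu_l$. This models interference from periodic traffic. Then $N_X(k,\varepsilon)$ grows at most polynomially in $k$, so one may take $H\equiv0$ and $\mu_*=0$. The function, the phases and the periods need not be known.
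\end{enumerate}
\end{rem}

\section{Randomized control with continuous measurements}
A level with $b_i\ge1$ contributes nothing to Theorem~\ref{th:det}. A controller that guesses at random can profit from every level with $b_i<\infty$. We now take $f=f_R$ and use the whole measured trajectory.

Fix a finite set $\Theta_I\subset\Theta$ that has a point within $\varepsilon_I$ of every point of $\Theta$. For $g,\theta\in\Theta_I$, let $S(g,\theta)$ be the number of $i\in\{1,\dots,I\}$ with $|g-\theta|\le8\varepsilon_i$. Define
\[
\bar m_{i,j}(\theta)\triangleq\sum_{g'\in\cA_i:\ |g'-\theta|\le4\varepsilon_i}\pi_{i,j}[g'],\qquad
F_j(g,\theta)\triangleq S(g,\theta)-\sum_{i=1}^I2^{-b_i}\ln\bigl(2^{b_i}\bar m_{i,j}(\theta)\bigr).
\]
The payoff $F_j$ rewards both an accurate guess and an informative frame.

\begin{lem}\label{lem:game}
For every state of the bank there is a distribution $Q_j$ on $\Theta_I$ such that $\sum_gQ_j(g)F_j(g,\theta)\ge\sigma$ for all $\theta\in\Theta_I$.
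\end{lem}
{\em Proof.} See Appendix~\ref{app:game}.

In frame $j$ the controller draws $g^j$ from $Q_j$ and sets $a_j=-G(g^j)^{-1}z_j$. To make the arrival times visible, it adds a small probe. Fix $\bar u$ with $|B\bar u|=1$ and a small $\zeta>0$, and send
\[
u_{jL+k}=E_ka_j+\zeta|z_j|\,l_k\bar u,\qquad l_k\in\{0,1,2\},\quad0\le k<n.
\]
The integers $l_k$ are chosen successively so that $Bu_{jL+k}$ is at distance at least $\zeta|z_j|/2$ from both $0$ and $Bu_{jL+k-1}$. This is possible because each of the two requirements excludes at most one value. All $n+1$ jumps $\Delta_k=B(u_{jL+k}-u_{jL+k-1})$, $0\le k\le n$, then have norm at least $\zeta|z_j|/2$.

At the end of the frame the controller finds $\hat\theta^j\in\Theta$ that minimizes the $L_2(0,T)$ distance between
\begin{equation}\label{ls}
\hat U(s)=y(jT+s)-y(jT)-A\int_{jT}^{jT+s}y(t)\,dt\quad\text{and}\quad U_\theta(s)=\sum_{k=0}^n\Delta_k(s-r-kh-\theta_k)_+ .
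\end{equation}
It sets $\chi_{i,j}(g)=1$ if $|g-\hat\theta^j|\le2\varepsilon_i$, and $\chi_{i,j}(g)=0$ otherwise. Both $Q_j$ and $\hat\theta^j$ can be obtained by optimizing continuous functions over compact sets, and ties are broken lexicographically.

\begin{thm}[Randomized control]\label{th:rand}
Let Assumption~\ref{as} hold, and let a profile $H$ and a rate $\alpha$ satisfy \eqref{cond} with $f=f_R$. For sufficiently small $\zeta$ there is $p>0$ such that the controller of this section has the following property. For every class $X$ with $H_X\le H$ there is $M>0$ such that
\[
\bigl(\E(|x(t)|+|u(t)|)^p\bigr)^{1/p}\le M\mathcal B_\alpha(t),\qquad t\ge0,
\]
for all $\mu\in X$, $x(0)$, $w$, $v$ fixed independently of the seed. If $w=v=0$, then $e^{\alpha t}x(t)\to0$ almost surely.
\end{thm}
{\em Proof.} See Appendix~\ref{app:rand}.

\begin{rem}
We have $\mu_*(f_R,T)=0$ for every bounded profile, and even when $TH(\varepsilon)\le\log_2\ln(e\mu_M/\varepsilon)+\mathrm{const}$. In these cases every decay rate is attainable almost surely.
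\end{rem}

\section{Limits for arbitrary controllers}
Let $w=v=0$, and let $\lambda\ne0$ be an eigenvalue of $A$ with a left eigenvector $\xi^*$. Put
\[
\ell=\lceil r/h\rceil,\qquad T_0=\ell h,\qquad\bar\delta=\min\{\mu_M,\,h-h_1,\,h_2-h,\,1/|\lambda|\}.
\]
Consider delays that are constant on blocks of $\ell$ packets:
\begin{equation}\label{blocks}
\mu_k=\delta_j\in[0,\bar\delta],\qquad j\ell\le k<(j+1)\ell .
\end{equation}
They are admissible. The effect of the first $j$ blocks on the mode $\lambda$ is described by
\[
W_j\triangleq\xi^*x(0)+\frac1\lambda\sum_{k=0}^{j\ell-1}\xi^*B(u_k-u_{k-1})e^{-\lambda t_k}.
\]

\begin{lem}\label{lem:W}
Under \eqref{blocks}, for every controller, $W_{j+1}=W_j+V_je^{-\lambda\delta_j}$, where $W_j$ and $V_j$ are determined by $x(0)$, the seed and $\delta_0,\dots,\delta_{j-1}$. For all $\delta,\delta'\in[0,\bar\delta]$,
\begin{equation}\label{two}
\max\bigl\{|W_j+V_je^{-\lambda\delta}|,\,|W_j+V_je^{-\lambda\delta'}|\bigr\}\ge\tfrac1{14}|\lambda|\,|\delta-\delta'|\,|W_j| .
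\end{equation}
Moreover,
\begin{equation}\label{growth}
\limsup_{t\to\infty}\frac{\ln|x(t)|}{t}\ge\operatorname{Re}\lambda+\limsup_{j\to\infty}\frac{\ln|W_j|}{jT_0}.
\end{equation}
\end{lem}
{\em Proof.} See Appendix~\ref{app:W}.

\begin{thm}[Converse]\label{th:conv}
Let $\lambda\ne0$ be an eigenvalue of $A$, let $w=v=0$, and put $c_0=|\lambda|\bar\delta/(252\mu_M)$. For every profile $H$ there are a class $X$ with $H_X\le H$ and an initial state such that:
\begin{enumerate}
\item for every deterministic controller, some $\mu\in X$ gives
\begin{equation}\label{lower}
\limsup_{t\to\infty}\frac{\ln|x(t)|}t\ge\operatorname{Re}\lambda+\frac{\ln\bigl(c_0\mu_*(f,T_0)\bigr)}{T_0}
\end{equation}
with $f=f_D$;
\item for every randomized controller, some $\mu\in X$ gives \eqref{lower} almost surely with $f=\bar f_R$.
\end{enumerate}
The controllers may know $X$ and measure the state continuously.
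\end{thm}
{\em Proof.} See Appendix~\ref{app:conv}.

To compare the bounds, fix $A$, $B$, $h$, $h_1$, $h_2$, $\mu_M$ and a nondecreasing function $\varphi\colon[0,\infty)\to[0,\infty]$. Let
\[
H_r(\varepsilon)=\frac1r\,\varphi\Bigl(\frac1r\ln\frac{\mu_M}\varepsilon\Bigr).
\]
This profile allows $\varphi(s)$ bits per $r$ seconds at accuracy $\mu_Me^{-sr}$. Call a rate $\alpha\in\R$ \emph{achievable} if every class $X$ with $H_X\le H_r$ admits a deterministic controller for which $\limsup_{t\to\infty}t^{-1}\ln|x(t)|\le-\alpha$ whenever $\mu\in X$ and $w=v=0$. Let $\alpha_D(r)$ be the supremum of the achievable rates. Define $\alpha_R(r)$ in the same way for randomized controllers, with the inequality required almost surely.

\begin{cor}[Decay rates for long delays]\label{cor}
Let Assumption~\ref{as} hold, and let the largest real part $\lambda_{\max}$ of an eigenvalue of $A$ be positive. Then, with infinite values allowed,
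\[
\lim_{r\to\infty}\alpha_D(r)=\int_0^\infty\bigl(1-\varphi(s)\bigr)_+ds-\lambda_{\max}.
\]
With $J=\int_0^\infty2^{-\varphi(s)}ds$, we also have
\[
J-\lambda_{\max}\le\liminf_{r\to\infty}\alpha_R(r)\le\limsup_{r\to\infty}\alpha_R(r)\le1.062\,J-\lambda_{\max}.
\]
If $\varphi$ takes values in $\Z_+\cup\{\infty\}$, then $\alpha_R(r)\to J-\lambda_{\max}$.
\end{cor}
{\em Proof.} For $T'\in\{T,T_0\}$, the substitution $\varepsilon=\mu_Me^{-sr}$ gives
\[
\frac1r\ln\frac{\mu_M}{\mu_*(f,T')}=\int_0^\infty f\Bigl(\frac{T'}r\varphi(s)\Bigr)ds .
\]
Here $T'/r\ge1$ and $T'/r\to1$. Since $f$ is continuous and nonincreasing, the integral tends to $\int_0^\infty f(\varphi(s))\,ds$ by monotone convergence. The constants $K$, $\Lambda$, $c_0$ are independent of $r$, and $T^{-1}\ln\|e^{AT}\|\to\lambda_{\max}$. Theorems~\ref{th:det} and~\ref{th:rand} now give the lower bounds. The upper bounds follow from Theorem~\ref{th:conv} with $\operatorname{Re}\lambda=\lambda_{\max}$, from \eqref{gap}, and from $\bar f_R=f_R$ at the integers. \hfill$\square$

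\begin{rem}
The converse concerns the worst class with a given profile. A particular class may be easier, for instance if it has a protected time slot. The constant $M$ may be very large and the order $p$ very small. No claim is made about transients, mean-square stability or computational cost.
\end{rem}

\section{Example: a cart carrying an inverted pendulum}
The linearized pendulum studied in \cite{SF} is \eqref{plant} with
\[
A=\begin{bmatrix}0&1&0&0\\0&0&-1&0\\0&0&0&1\\0&0&10/3&0\end{bmatrix},\qquad
B=\begin{bmatrix}0\\1/10\\0\\-1/30\end{bmatrix}.
\]
It is controllable and has the real eigenvalues $0,0,\pm\lambda$, where $\lambda=\sqrt{10/3}\approx1.826$. Hence Assumption~\ref{as} holds.

Take $h=0.05$, $h_1=0.025$, $h_2=0.075$, $r=5$ and $\mu_M=1$, all in seconds. Then $T=6.2$ and $T_0=5$. Suppose first that $\mu_k$ switches arbitrarily between $0$ and $1$~ms. Since $e^{5\lambda}\cdot0.001\lambda/14\approx1.2>1$, Lemma~\ref{lem:W} shows that no deterministic controller stabilizes the plant. This class has $H_X\le20$ bits per second, so Theorem~\ref{th:rand} stabilizes it almost surely with any decay rate. Theorem~\ref{th:det}, in turn, handles admissible delays that vary by a full second if $H_X\le0.16$ bits per second, because $0.16T<1$.

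The entropy integrals are needed when the delays have several components. Suppose that a large component, such as route changes, produces $b$ bits per $r$ seconds, and that an arbitrary component of amplitude $\mu_Me^{-s_0r}$ is added. This corresponds to $\varphi(s)=b$ for $s<s_0$ and $\varphi(s)=\infty$ for $s\ge s_0$. By Corollary~\ref{cor}, for long delays all classes with this profile are stabilizable if $s_0$ exceeds the value in Table~\ref{tab}, and some class is not if $s_0$ is below it. In particular, half a bit of coarse uncertainty per round trip doubles the number of digits of timing accuracy that a deterministic controller needs.

\begin{table}[h]
\centering
\begin{tabular}{l|c|c|c|c}
 &$b=0$&$b=1/2$&$b=1$&$b=2$\\\hline
Deterministic&$\lambda$&$2\lambda$&$\infty$&$\infty$\\
Randomized&$\lambda$&between $4\lambda/3$ and $\sqrt2\lambda$&$2\lambda$&$4\lambda$
\end{tabular}
\caption{Critical accuracy exponent $s_0$ as $r\to\infty$}\label{tab}
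\end{table}

\section{Conclusions}
For exponentially unstable linear plants satisfying Assumption~\ref{as}, we found the worst-case decay rate of deterministic control in the limit of long transport delay. It is an entropy integral of the delays minus the growth rate of the plant. With continuous measurements, randomization changes the integrand from $(1-\varphi)_+$ to $2^{-\varphi}$, up to a factor of $1.062$. Removing that factor for non-integer profiles, and finding designs with moderate transients, remain open.

\appendix
\section{Proof of Lemma~\ref{lem:G}}\label{app:G}
Let $\mathcal V_l$ be the smallest $A$-invariant subspace that contains the first $l$ columns of $B$, with $\mathcal V_0=\{0\}$. Put $n_l=\dim\mathcal V_l-\dim\mathcal V_{l-1}$. By controllability, $\sum_ln_l=n$. Label the coordinates of $a\in\R^n$ as $a_{l,k}$, $0\le k<n_l$. Let the $l$th component of $E_ka$ be $a_{l,k}$ if $k<n_l$, and zero otherwise.

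Suppose that $G(\theta)a=0$ with $\theta\in\Theta$ and $a\ne0$. Take the largest $l$ for which some $a_{l,k}\ne0$. Let $\bar A$ be the map induced by $A$ on $\mathcal V_l/\mathcal V_{l-1}$, and let $\bar b$ be the class of the $l$th column of $B$. This vector is cyclic for $\bar A$. The $n_l$ vectors
\[
\int_{kh+\theta_k}^{(k+1)h+\theta_{k+1}}e^{-\bar As}\bar b\,ds,\qquad0\le k<n_l,
\]
are linearly dependent, so a nonzero real functional $\bar c$ annihilates all of them. The analytic function $\phi(s)=\bar ce^{-\bar As}\bar b$ is not identically zero, and it has a zero inside each interval of integration. Thus it has $n_l$ distinct zeros in an interval $\mathcal I$ of length at most $nh_2$.

We exclude this by the classical disconjugacy argument \cite{Coppel}. The function $\phi$ is annihilated by a real constant-coefficient operator of order $n_l$ whose roots have imaginary parts in $[-\omega,\omega]$. For a pair of roots $\beta\pm\mathrm i\nu$, put $\psi(s)=e^{\beta s}\cos\nu(s-\bar s)$, where $\bar s$ is the midpoint of $\mathcal I$. By Assumption~\ref{as}, $\psi>0$ on $\mathcal I$, and with $\partial=d/ds$,
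\[
(\partial-\beta)^2+\nu^2=(\partial-2\beta+\psi'/\psi)(\partial-\psi'/\psi).
\]
Hence on $\mathcal I$ the operator is a product of $n_l$ factors $\partial-\gamma_k(s)$ with smooth real $\gamma_k$. Put $\phi_0=\phi$ and $\phi_k=(\partial-\gamma_k)\phi_{k-1}$, so that $\phi_{n_l}=0$. Rolle's theorem, applied to $e^{-\int\gamma_k}\phi_{k-1}$, shows that $\phi_k$ has at least $n_l-k$ zeros. A solution of a homogeneous first-order equation that has a zero vanishes identically. Therefore $\phi_{n_l-1}=\dots=\phi_0=0$ on $\mathcal I$, a contradiction.

\section{Proof of Lemma~\ref{lem:bank}}\label{app:bank}
Fix $i$. The number $b_i$ is finite because $f(b_i)>0$. Choose $d$ with $N_X(dL,\varepsilon_i)\le2^{d(b_i+\eta/2)}$, and take a minimal cover consisting of subsets of $[0,\mu_M]^{dL}$. For each set of the cover, round its coordinatewise midpoint to the nearest multiples of $\varepsilon_i$. The result is within $\varepsilon_i$ of every point of the set. Keeping the first $n+1$ of every $L$ coordinates gives a dictionary $\cD\subset\cA_i^d$ with $\#\cD\le2^{d(b_i+\eta/2)}$.

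Split the frames from $j_0$ onward into groups of $d$, and approximate each group by a word of $\cD$. The first $k$ letters $g_{j_0},\dots,g_{j_1}$ of the concatenation, where $j_1=j_0+k-1$, satisfy $|g_j-\theta^j|\le\varepsilon_i$. If $c_\cD>0$ is the weight of $\cD$ in $\Pi_i$, then
\[
\Pi_i[g_{j_0}\dots g_{j_1}]\ge c_\cD(\#\cD)^{-\lceil k/d\rceil}\ge\frac{c_\cD}{\#\cD}\,2^{-k(b_i+\eta/2)}.
\]
The frames are faithful, so $\chi_{i,j}(g_j)=1$ and $m_{i,j}>0$. By \eqref{bank},
\[
m_{i,j}\,\pi_{i,j+1}[g_{j+1}\dots g_{j_1}]\ge2^{-\eta/2}\pi_{i,j}[g_j\dots g_{j_1}],\qquad j_0\le j\le j_1,
\]
where the empty word has probability one. Multiply these inequalities and use $\pi_{i,j_0}\ge(1-2^{-\eta/2})\Pi_i$. This proves the claim for level $i$ with the constant $(1-2^{-\eta/2})c_\cD/\#\cD$. Let $c_X$ be the smallest of these constants.

\section{Proof of Lemma~\ref{lem:BU}}\label{app:BU}
For $a\ne0$ and $o\in O(a)$ put
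\[
R(a,o)=\prod_{i=1}^I\frac1{2m_i(a,o)},\qquad\rho(a,o)=3\Lambda\mu_M|a|R(a,o).
\]

I. We first show that
\begin{equation}\label{pair}
|o-o'|\le\rho(a,o)+\rho(a,o'),\qquad o,o'\in O(a).
\end{equation}
Since $|o-o'|\le(\Lambda\mu_M+2\kappa)|a|<6\Lambda\varepsilon_0|a|$, there is a largest $i_0\in\{0,\dots,I\}$ with $|o-o'|<6\Lambda\varepsilon_{i_0}|a|$. If $i>i_0$, no letter has a positive score \eqref{score} for both outcomes. Then $m_i(a,o)+m_i(a,o')\le1$, and so $4m_i(a,o)m_i(a,o')\le1$. For $i\le i_0$ the same product is at most $4$. Hence $R(a,o)R(a,o')\ge4^{-i_0}$, which gives
\[
|o-o'|\le6\Lambda\mu_M|a|\sqrt{R(a,o)R(a,o')}.
\]
The arithmetic--geometric mean inequality yields \eqref{pair}.

II. Define $\hat o(0)=0$ and, for $a\ne0$, define $\hat o(a)\in\R^n$ by its coordinates
\[
\hat o_l(a)=\frac12\Bigl[\max_{o\in O(a)}\bigl(o_l-\rho(a,o)\bigr)+\min_{o\in O(a)}\bigl(o_l+\rho(a,o)\bigr)\Bigr].
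\]
By \eqref{pair}, the maximum does not exceed the minimum. Therefore
\begin{equation}\label{center}
|o-\hat o(a)|\le\rho(a,o),\qquad o\in O(a).
\end{equation}
Write $o=G(\theta)a+\kappa|a|e$ with $(\theta,e)$ in the fixed compact set $\Theta\times[-1,1]^n$. The functions $m_i$ are continuous and positive there, so $\hat o$ is continuous for $a\ne0$. Bounding the minimum by its value at a maximizer gives $\hat o_l(a)\le\max_oo_l$, and symmetrically $\hat o_l(a)\ge\min_oo_l$. Thus $|\hat o(a)|\le K_1|a|$, and $\hat o$ is also continuous at zero. Finally, $O(-a)=-O(a)$ and $\rho(-a,-o)=\rho(a,o)$, so $\hat o$ is odd.

III. The Borsuk--Ulam theorem states that an odd continuous map from the unit sphere of any norm on $\R^{n+1}$ to $\R^n$ has a zero. Apply it to $(\tau,a)\mapsto\tau z+\hat o(a)$ and the norm $\max\{|\tau|,|a|/(2K|z|)\}$. After a change of sign if necessary, we obtain $\hat o(a)=-\tau z$ with $0\le\tau\le1$ and $|a|\le2K|z|$, where at least one of the two upper bounds is attained.

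If $\tau=1$, then $|z|\le K_1|a|$, and \eqref{center} gives $|z+o|\le\rho(a,o)$ on $O(a)$.

If $|a|=2K|z|$, then $|a|\ge|z|/K_1$ because $KK_1\ge1$. Every $o\in O(a)$ satisfies $|o|\ge(1/K-\kappa)|a|\ge\frac32|z|$. By \eqref{center}, $\rho(a,o)\ge|o+\tau z|\ge|z|/2$, and so
\[
|z+o|\le|o+\tau z|+|z|\le3\rho(a,o).
\]
In both cases $|z+o|\le3\rho(a,o)\le18K\Lambda\mu_M|z|R(a,o)$.

\section{Proof of Theorem~\ref{th:det}}\label{app:det}
Below, $c$ denotes positive constants that may depend on the plant, the controller and $X$, but not on $\mu\in X$, $x(0)$, $w$, $v$ or time. Let $D_j$ be the supremum of $|w|+|v|$ over frame $j$, so that $|e_j|\le cD_j$. Call the frame \emph{quiet} if $z_j\ne0$ and $D_j\le\kappa_0|z_j|$. Since $|a_j|\ge|z_j|/K_1$, we can fix $\kappa_0>0$ so small that $|e_j|\le\kappa|a_j|$ in quiet frames. In such frames $o_j\in O(a_j)$, and they are faithful by \eqref{faith}.

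If the frames $j_0,\dots,j-1$ are quiet, then \eqref{rec}, Lemmas~\ref{lem:bank} and~\ref{lem:BU}, and \eqref{choice} give
\[
|z_j|\le c_X^{-I}\bigl(18K\Lambda\mu_M\|e^{AT}\|2^{I\eta-\sigma}\bigr)^{j-j_0}|z_{j_0}|\le ce^{-\alpha T(j-j_0)}|z_{j_0}|.
\]
If frame $l$ is not quiet, then $|z_l|\le D_l/\kappa_0$. As $|a_l|\le2K|z_l|$, we get $|z_{l+1}|\le cD_l$. Starting after the last frame before $j$ that is not quiet, or at zero if there is none, we obtain
\[
|z_j|\le c\max\Bigl\{e^{-\alpha Tj}|z_0|,\ \max_{l<j}e^{-\alpha T(j-1-l)}D_l\Bigr\}\le c\,\mathcal B_\alpha(jT).
\]
For $t\in[jT,(j+1)T)$, the relations $x(jT)=e^{-Ar}z_j-v(jT)$ and $|u(t)|\le c|z_j|$ imply
\begin{equation}\label{inter}
|x(t)|+|u(t)|\le c|z_j|+c\sup_{jT\le s\le t}\bigl(|w(s)|+|v(s)|\bigr).
\end{equation}
The last two estimates prove the theorem.

\section{Proof of Lemma~\ref{lem:game}}\label{app:game}
By the minimax theorem for finite matrix games, it suffices to find, for each distribution $\nu$ of $\theta$, a distribution of $g$ with $\E F_j(g,\theta)\ge\sigma$. Let $g$ and $\theta$ be independent, both with law $\nu$. Put $\nu_i(\theta)=\nu\{g:|g-\theta|\le8\varepsilon_i\}$, which is positive on the support of $\nu$. Then $\E S(g,\theta)=\sum_i\E\nu_i(\theta)$.

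For $g'\in\cA_i$ let $\mathcal N(g')=\{\theta\in\Theta_I:|\theta-g'|\le4\varepsilon_i,\ \nu(\theta)>0\}$. On this set $\nu_i(\theta)\ge\nu(\mathcal N(g'))$. Hence
\[
\E\frac{\bar m_{i,j}(\theta)}{\nu_i(\theta)}=\sum_{g'}\pi_{i,j}[g']\sum_{\theta\in\mathcal N(g')}\frac{\nu(\theta)}{\nu_i(\theta)}\le1 .
\]
Two applications of $\ln s\le s-1$ now give
\[
\E\ln\bigl(2^{b_i}\bar m_{i,j}(\theta)\bigr)=\E\ln\frac{\bar m_{i,j}(\theta)}{\nu_i(\theta)}+\E\ln\bigl(2^{b_i}\nu_i(\theta)\bigr)\le2^{b_i}\E\nu_i(\theta)-1 .
\]
Multiplying by $2^{-b_i}$ and summing over $i$, we get $\E F_j\ge\sum_i2^{-b_i}=\sigma$.

\section{Proof of Theorem~\ref{th:rand}}\label{app:rand}
We keep the notation $c$ and $D_j$ of Appendix~\ref{app:det}. The probe adds to $e_j$ in \eqref{rec} a term of norm at most a fixed multiple of $\zeta|z_j|$. Choose $\zeta$ so that this term is at most $K\Lambda\varepsilon_I|z_j|/2$.

I. Let $z_j\ne0$. The normalized jumps $\Delta_k/|z_j|$ lie in a fixed compact set of nonzero vectors. For nonzero jumps, the corners of $U_\theta$ in \eqref{ls} determine $\theta\in\Theta$: they occur in strictly increasing order, and only the last one can be at an endpoint of $[0,T]$. By compactness there is $\kappa_1>0$ such that
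\[
\|U_\theta-U_{\theta'}\|_{L_2}\ge\kappa_1|z_j|\qquad\text{for all }\theta,\theta'\in\Theta\text{ with }|\theta-\theta'|\ge\varepsilon_I .
\]
Equation \eqref{plant} gives $\|\hat U-U_{\theta^j}\|_{L_2}\le cD_j$, and the distance from $\hat U$ to $U_{\hat\theta^j}$ is no larger. Define quiet frames as before, with $\kappa_0$ so small that in these frames
\[
|\hat\theta^j-\theta^j|\le\varepsilon_I,\qquad|e_j|\le K\Lambda\varepsilon_I|z_j|,
\]
where $e_j$ includes the probe. Quiet frames are then faithful.

II. Let $\tilde\theta^j\in\Theta_I$ be a point nearest to $\theta^j$; it is not random. Write $S_j=S(g^j,\tilde\theta^j)$ and $Y_j=\sigma-F_j(g^j,\tilde\theta^j)$. We have $|g^j-\theta^j|\le8\varepsilon_{S_j}+\varepsilon_I\le9\varepsilon_{S_j}$. In a quiet frame, therefore,
\[
|z_j+o_j|\le|(G(\theta^j)-G(g^j))a_j|+|e_j|\le10K\Lambda\mu_M2^{-S_j}|z_j|.
\]
Also $|\hat\theta^j-\tilde\theta^j|\le2\varepsilon_I$, so $m_{i,j}\le\bar m_{i,j}(\tilde\theta^j)$ and
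\[
S_j\ge\sigma-Y_j+\sum_{i=1}^I2^{-b_i}\ln(2^{b_i}m_{i,j}).
\]
By Lemma~\ref{lem:bank}, the last term summed over $k$ consecutive quiet frames is at least $-kI\eta-c$. If the frames $j_0,\dots,j-1$ are quiet, then \eqref{choice} gives
\begin{equation}\label{run}
|z_j|\le c\bigl(\tfrac59e^{-\alpha T}\bigr)^{j-j_0}\,2^{Y_{j_0}+\dots+Y_{j-1}}|z_{j_0}|.
\end{equation}
After a frame $l$ that is not quiet, we again have $|z_{l+1}|\le cD_l$.

III. The variables $Y_j$ are defined in all frames. They are uniformly bounded, since the letter probabilities are bounded away from zero. By Lemma~\ref{lem:game}, the mean of $Y_j$ conditional on the earlier draws is nonpositive. Using $e^s\le1+s+s^2$ for $|s|\le1$, we can fix $p\in(0,1]$, independent of $X$, such that the conditional mean of $2^{pY_j}$ is at most $(3/2)^p$.

Bound $|z_j|^p$ by the sum over $j_0=0,\dots,j$ of the $p$th powers of the right-hand side of \eqref{run}, with $|z_{j_0}|$ replaced by the nonrandom number $cD_{j_0-1}$ when $j_0\ge1$. Taking expectations, we obtain
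\[
\E|z_j|^p\le c\bigl(\tfrac56e^{-\alpha T}\bigr)^{pj}|z_0|^p+c\sum_{l<j}\bigl(\tfrac56e^{-\alpha T}\bigr)^{p(j-1-l)}D_l^p\le c\,\mathcal B_\alpha(jT)^p.
\]
Together with \eqref{inter}, this is the moment estimate. If $w=v=0$, then $\sum_j\E(e^{\alpha jT}|z_j|)^p<\infty$. Hence $e^{\alpha jT}z_j\to0$ almost surely, and \eqref{inter} gives the last assertion.

\section{Proof of Lemma~\ref{lem:W}}\label{app:W}
The recursion holds with
\[
V_j=\frac1\lambda\sum_{k=j\ell}^{(j+1)\ell-1}\xi^*B(u_k-u_{k-1})e^{-\lambda(kh+r)}.
\]
For $k<(j+1)\ell$ we have $kh\le j\ell h+(\ell-1)h<j\ell h+r\le t_{j\ell}$. The measurements that determine these packets are therefore unaffected by $\delta_j,\delta_{j+1},\dots$

Put $s=\lambda(\delta-\delta')$, so that $|s|\le1$. Then
\[
(W_j+V_je^{-\lambda\delta})-e^{-s}(W_j+V_je^{-\lambda\delta'})=(1-e^{-s})W_j .
\]
The exponential series gives $|1-e^{-s}|\ge(3-e)|s|$, while $1+|e^{-s}|\le1+e$. Since $(3-e)/(1+e)>1/14$, inequality \eqref{two} follows.

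For $j\ge1$, variation of constants gives
\[
\xi^*x(t)=e^{\lambda t}W_j-\lambda^{-1}\xi^*Bu_{j\ell-1},\qquad t\in[t_{j\ell-1},t_{j\ell}].
\]
Fix $h_0\in(0,h_1]$ with $e^{\lambda h_0}\ne1$. At $t=t_{j\ell-1}=jT_0+O(1)$ we get
\[
\xi^*x(t+h_0)-\xi^*x(t)=(e^{\lambda h_0}-1)e^{\lambda t}W_j,
\]
which implies \eqref{growth}.

\section{Proof of Theorem~\ref{th:conv}}\label{app:conv}
For $b\ge0$ define the nonincreasing function
\[
q(b)=\sup\{\varepsilon\in(0,\mu_M]:T_0H(\varepsilon)\ge b\},\qquad\sup\emptyset=0 .
\]
Put $\gamma=\bar\delta/\mu_M\le1$. For $\vartheta\in[0,1)$, let $s_j$ be the fractional part of $\vartheta+j\sqrt2$. The class $X$ consists of the sequences \eqref{blocks} with
\begin{equation}\label{class}
\delta_j=\gamma\sum_{i\ge1}\beta_{j,i}\,3^{-i}q(i-1+s_j),
\end{equation}
for all $\vartheta$ and all bits $\beta_{j,i}\in\{0,1\}$. Choose $x(0)$ with $\xi^*x(0)\ne0$.

I. We check that $H_X(\varepsilon)\le H(\varepsilon)$ whenever $b=T_0H(\varepsilon)$ is finite. Call a bit $\beta_{j,i}$ \emph{visible} if $q(i-1+s_j)>\varepsilon$. This implies $i-1+s_j\le b$. A window of $k$ delays lies in $k'=\lceil k/\ell\rceil+1$ consecutive blocks. Record the offset of the window in the first block, the integers $\lceil q(i-1+s_j)/\varepsilon\rceil$ for these blocks and $i\le b+1$, and the visible bits. The integers determine which bits are visible. For two windows with the same record, the $i$th terms of the sum in \eqref{class} differ by at most $3^{-i}\varepsilon$. The windows thus differ by at most $\varepsilon$.

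Each recorded integer is a bounded monotone function of $s_j$, and so has finitely many steps. As the initial phase varies, the list of integers therefore takes $O(k')$ values. The number of $i\ge1$ with $i-1+s\le b$ is a step function of $s\in[0,1)$ with mean $b$. By equidistribution of irrational rotations, which is uniform in the initial phase, there are at most $k'(b+o(1))$ visible bits. Hence $N_X(k,\varepsilon)\le O(k')2^{k'(b+o(1))}$ and $H_X(\varepsilon)\le b/T_0=H(\varepsilon)$.

II. Fix a controller. Given $\vartheta$, the seed and the earlier blocks, let $\beta_j^*$ be the lexicographically first bit sequence that minimizes $|W_j+V_je^{-\lambda\delta_j}|$. It exists by compactness. Let $\delta_j^*$ be the corresponding delay. If the actual bits of block $j$ first differ from $\beta_j^*$ at position $i_j$, then monotonicity of $q$ gives
\[
|\delta_j-\delta_j^*|\ge\tfrac\gamma2\,3^{-i_j}q(i_j-1+s_j).
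\]
For $\delta=\delta_j$ and $\delta'=\delta_j^*$, the maximum in \eqref{two} equals $|W_{j+1}|$. Thus
\begin{equation}\label{step}
|W_{j+1}|\ge\frac{\gamma|\lambda|}{28}\,3^{-i_j}q(i_j-1+s_j)|W_j|.
\end{equation}
Since $q(b)<\varepsilon$ implies $b>T_0H(\varepsilon)$, every random variable $Z\ge0$ satisfies
\begin{equation}\label{tail}
\E\ln\frac{\mu_M}{q(Z)}=\int_0^{\mu_M}\Pr\{q(Z)<\varepsilon\}\frac{d\varepsilon}\varepsilon\le\int_0^{\mu_M}\Pr\{Z>T_0H(\varepsilon)\}\frac{d\varepsilon}\varepsilon .
\end{equation}
In each of the two remaining steps we may assume $\mu_*(f,T_0)>0$, since otherwise \eqref{lower} is trivial.

III. Against a deterministic controller, choose the bits successively so that $i_j=1$ for all $j$. If $Z$ is uniform on $[0,1)$, then $\Pr\{Z>b\}=f_D(b)$. By \eqref{tail} and Birkhoff's ergodic theorem, for almost every $\vartheta$ the averages of $\ln q(s_j)$ converge to a number not less than $\ln\mu_*(f_D,T_0)$. Since $\gamma|\lambda|/84\ge c_0$, relations \eqref{step} and \eqref{growth} give the first assertion.

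IV. Against a randomized controller, let $\vartheta$ be uniform and the bits fair, all independent of each other and of the seed. Conditionally on $\vartheta$, the seed and the earlier blocks, $\Pr\{i_j=i\}=2^{-i}$. The $i_j$ are therefore independent and identically distributed with mean $2$, and they are independent of $\vartheta$. The process $(s_j,i_j)$ is ergodic, being the product of an irrational rotation and a Bernoulli shift. For $Z=i_0-1+s_0$ we have $\Pr\{Z>b\}=\bar f_R(b)$. By \eqref{step}, \eqref{tail} and Birkhoff's theorem, almost surely
\[
\liminf_{j\to\infty}\frac{\ln|W_j|}j\ge\ln\frac{\gamma|\lambda|}{28}-2\ln3+\ln\mu_*(\bar f_R,T_0)=\ln\bigl(c_0\mu_*(\bar f_R,T_0)\bigr).
\]
By Fubini's theorem, there is one choice of $\vartheta$ and the bits for which this holds for almost every seed. For the corresponding $\mu\in X$, inequality \eqref{growth} gives the second assertion.

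\end{document}
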